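# Learning Single-Layer ReLU Generative Networks with Dimension-Free Error from Any Fraction of Uncorrupted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data in which each sample is, with probability $p$, an output $\mathrm{ReLU}(Wz+b)$ of a network with Gaussian input and nonnegative bias, and is otherwise an arbitrary outlier. For $p>2/3$, Bulusu et al. (2022) estimate $WW^{\mathsf T}$ with Frobenius error $(\epsilon+1-p)\|W\|_F^2$. We give a polynomial-time algorithm that works for every $p\in(0,1]$ and has error
$$\epsilon\|W\|_F^2+O\!\left(\frac{1-p}{p^2}\right)\|W\|^2,$$
where $\|W\|$ is the spectral norm. It also estimates $b$. It uses $\tilde O(1/(p\epsilon^2))$ samples, whatever the size, rank or conditioning of $W$. For any fixed $\zeta>0$ it returns at most $(1+\zeta)/p$ estimates, and hence one estimate when $p>(1+\zeta)/2$. In that range, the outlier term above is optimal up to a constant. For every $p$, the sample size is optimal up to logarithms and the list size is nearly optimal.

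## 1 Introduction

A generative network represents a distribution as the image of Gaussian noise, and it must be trained from outputs alone. Since training sets are seldom clean, it is natural to ask how much accuracy outliers must cost, and whether this cost grows with the network. We study this question for one layer of rectified linear units (ReLUs).

Wu et al. (2019) treated clean data. For nonnegative bias, they estimate $WW^{\mathsf T}$ and $b$ within $\epsilon\|W\|_F^2$ and $\epsilon\|W\|_F$ from about $\epsilon^{-2}\log d$ samples, where $d$ is the output dimension. Later work covers conditional ReLU models (Jalal et al., 2023) and more general censoring (Bhattacharyya et al., 2025). Liu et al. (2026) allow outliers for a Gaussian truncated by one halfspace, which is a different observation model.

The closest result is Theorem 1 of Bulusu et al. (2022). For $p>2/3$, it gives errors $(\epsilon+1-p)\|W\|_F^2$ and $\epsilon\|W\|_F$ from $\tilde O((p^{-2}+p^{-1}\epsilon^{-2})\log d)$ samples. Its analysis needs most batches of about $\epsilon^{-2}$ samples to be clean, which confines it to $\epsilon\gtrsim\sqrt{1-p}$. Its algorithm examines at most two coordinates at a time, so the errors of all $d^2$ entries can accumulate. The authors ask whether the term $p^{-2}$ in the sample size is needed.

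For fully observed Gaussians, spectral filters avoid this accumulation (Diakonikolas et al., 2019; see also Lai et al., 2016). Diakonikolas et al. (2018a) reach error $O(1-p)$, in time quasi-polynomial in $1/(1-p)$ when the covariance is unknown. When outliers form a majority, one returns a short list (Charikar et al., 2017), and this is also possible for covariances (Ivkov, Kothari, 2022; Diakonikolas et al., 2023). ReLU networks present two further obstacles. First, the moments of order one and two of the output do not determine $WW^{\mathsf T}$ in a Lipschitz manner. Second, for rank-deficient $W$, arbitrarily close parameters can generate mutually singular distributions, so likelihood ratios are unavailable.

Our contributions are as follows.

- *Learning algorithm:* We reduce the problem to four mean estimation tasks, with no loss in the dimension or the condition number (Proposition 1).
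- *Error bound:* For $p$ above and bounded away from $1/2$, the outlier term drops from $(1-p)\|W\|_F^2$ to $O(1-p)\|W\|^2$. This gains a factor of up to order $d$, and $\epsilon$ is unrestricted (Theorem 1). The outlier term in total variation also becomes dimension-free (Corollary 1).
- *Sample complexity:* For every $p>0$, $\tilde O(1/(p\epsilon^2))$ samples suffice. There is no $p^{-2}$ term and no dependence on $d$ (Theorem 1).
- *Lower bounds:* We prove the optimality claims in the abstract, and show that dimension-free error is impossible if the bias can be slightly negative (Theorem 2).

## 2 ReLU Neural Network Learning Problem

Let $W\in\mathbb R^{d\times m}$ be nonzero and let $z\sim\mathcal N(0,I_m)$. Put $y=Wz+b$ and $x=y_+$, the coordinatewise positive part. The law of $x$ is $\mathcal D(W,b)$. We observe independent samples from
$$p\,\mathcal D(W,b)+(1-p)\,\mathcal D_{\rm out},$$
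where $\mathcal D_{\rm out}$ is arbitrary (Huber, 1964). Samples from the first component are *inliers*. The algorithm knows $p$, or uses a lower bound in its place. As in earlier work, we assume the following.

**Assumption 1.** $b\ge0$ coordinatewise.

The law depends only on the *parameter* $\theta=(b,\Sigma)$, where $\Sigma=WW^{\mathsf T}$. Every parameter below has $b\ge0$ and $\Sigma\succeq0$. We write
$$\eta=1-p,\qquad \lambda=\|W\|,\qquad \Lambda=\|W\|_F,\qquad \sigma_i=\sqrt{\Sigma_{ii}}.$$
Then $y_i=b_i+\sigma_ig_i$ for standard normal variables $g_i$ with correlations $\rho_{ij}$. If $\sigma_i=0$, we take $g_i$ independent of the others. We compare parameters by
$$\Delta_1(\theta,\theta')=\|(b,\sigma)-(b',\sigma')\|,\qquad \Delta_2(\theta,\theta')=\|\Sigma-\Sigma'\|_F .$$

A *feature* is a vector-valued function of $x$. Matrix-valued features are regarded as vectors. Expectations refer to the true inlier law unless a subscript says otherwise, and $\Pi$ denotes Euclidean projection.

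We fix $\zeta\in(0,1/2]$. Constants, including those in $\lesssim$, $\asymp$ and $O$, depend at most on $\zeta$. The notation $\tilde O$ hides powers of $\log(2/(p\epsilon\delta))$, where $\delta$ is the failure probability.

## 3 Robust Estimation Algorithm

Following Wu et al. (2019), we first estimate $(b,\sigma)$, and then threshold the data at the estimated bias to learn the correlations. For $a\in\mathbb R_+^d$, let
$$U_a=(x-a)_+=(y-a)_+.$$
For scalars $b$ and $\sigma\ge0$ and a standard normal $g$, put
$$\psi(b,\sigma)=\mathbb E(b+\sigma g)_+,\qquad \Gamma(b,\sigma)=\big(\psi(b,\sigma),\ \psi(b-\psi(b,\sigma),\sigma)\big).$$
Lemma 6 shows that $\Gamma$ maps $\mathbb R_+^2$ bijectively onto a convex cone $\mathcal C$.

Given an estimate $(a,r)$ of $(b,\sigma)$, a scale $s>0$ and a symmetric set $\mathcal E$ of index pairs, define
$$\bar U=U_a-\frac r{\sqrt{2\pi}},\qquad Q=\frac{\bar U\bar U^{\mathsf T}}s,\qquad H=\frac1s\big(\max\{r_jU_{a,i},\,r_iU_{a,j}\}\big)_{(i,j)\in\mathcal E}.$$
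The means of $Q$ and $H$ are governed, respectively, by
$$c(\rho)=\frac{\sqrt{1-\rho^2}+\rho\arccos(-\rho)-1}{2\pi},\qquad h(\rho)=\frac1{\sqrt{2\pi}}+\frac12\sqrt{\frac{1-\rho}{\pi}} .$$
Here $c$ is a centered form of the arc-cosine kernel (Cho, Saul, 2009).

Since $c'(-1)=0$, the feature $Q$ is insensitive to the angle between nearly opposite rows. We use $H$ for such pairs. They form a graph of bounded weighted degree, which makes $H$ Lipschitz. Precisely, for $S\succeq0$ let $\mathcal E(S)=\{(i,j):S_{ij}<-\frac14\sqrt{S_{ii}S_{jj}}\}$. Since $\sum_jS_{ij}^2\le\|S\|S_{ii}$,
$$\sum_{j:(i,j)\in\mathcal E(S)}S_{jj}\le16\|S\|\quad\text{for all }i.\tag{1}$$
Let $\mathcal K=\{S:0\preceq S\preceq12s^2I,\ S_{ii}=r_i^2\text{ for all }i\}$.

**Algorithm 1: Moment decoder.** *Input:* a scale $s$ and a routine Mean that estimates the inlier mean of a feature.

1. Set $\mu_1=\mathrm{Mean}(U_0)_+$ and $\mu_2=\mathrm{Mean}(U_{\mu_1})$.
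2. Set $(a_i,r_i)=\Gamma^{-1}(\Pi_{\mathcal C}(\mu_{1,i},\mu_{2,i}))$ for each $i$.
3. Abort if $\max_ir_i>2s$. Otherwise set $\mu_3=\mathrm{Mean}(Q)$, $S=\Pi_{\mathcal K}(s\mu_3/c(1))$, $\mathcal E=\mathcal E(S)$ and $\mu_4=\mathrm{Mean}(H)$.
4. For $(i,j)\in\mathcal E$, let $\hat\rho_{ij}\in[-1,1]$ minimize $|r_ir_jh(\hat\rho_{ij})-s\mu_{4,ij}|$. For other pairs, let $\hat\rho_{ij}\in[-1/2,1]$ solve $r_ir_jc(\hat\rho_{ij})=c(1)S_{ij}$. A solution exists because $c(-1/2)<-c(1)/4$.
5. Output $\hat b=a$ and $\hat\Sigma=\Pi_{\mathcal K}\big((r_ir_j\hat\rho_{ij})_{ij}\big)$.

We implement Mean in two ways. The first returns a list of answers and produces *candidates* $(\hat\theta,s)$. A candidate has tolerance $t=s^2+\epsilon\operatorname{tr}\hat\Sigma$. Two candidates are *far* if their distances satisfy
$$\Delta_1>C_2\max(s_1,s_2)\quad\text{or}\quad\Delta_2>C_3\max(t_1,t_2).$$
All numbered constants are fixed in the proofs. Pairwise tests for shortening a list appear in Diakonikolas et al. (2018b), and preferring small scales follows Lepski (1990).

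**Algorithm 2: List estimation.**

1. Draw $O(\log(1/\delta)/p)$ samples. Form all positive scales $s=2^j\|x-x'\|$, over pairs of these samples and integers $|j|\le C\log(2/(p\epsilon))$.
2. For each $s$, run Algorithm 1. Answer each call by Lemma 9 with $\nu=C'ps/C_1$, and branch over all answers. The $i$-th calls of all runs share one fresh batch.
3. Scan the candidates by increasing $s$, keeping each one that is far from all those already kept. If fewer than $K=\lfloor(1+\zeta)/p\rfloor+1$ are kept, output them.
4. Otherwise take $K$ kept candidates. Give each the *cell* obtained by intersecting its $K-1$ sets from Lemma 10. Delete the candidate whose cell has the fewest points of a fixed validation batch, and return to step 3.

The second implementation is a soft spectral filter. It may remove much more inlier mass than $\eta$, so we restore that mass by simulating from the current estimate. Correcting weighted moments under the fitted model is classical (Hampel et al., 1986; Genton, Ronchetti, 2003). Write $w_M(X)=\exp(-X^{\mathsf T}MX)$.

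**Algorithm 3: Calibrated filter.** *Input:* a feature $T$, a parameter $\theta'$, and numbers $\tau\in(0,1]$ and $B\ge1$. Take $n=\tilde O(\epsilon^{-2})$ and $\ell=C\log(n/\delta)$ as in Lemma 12.

1. Let $\mu_0$ be the average of $T$ over $n$ samples simulated from $\theta'$. Put $X=T-\mu_0$.
2. Compute $X$ on $n$ fresh data samples and $n$ fresh simulated samples. Replace values of norm above $\ell B$ by $0$. Denote the two empirical averages by $\hat P$ and $\hat P'$.
3. Put $J=\lceil\ell^2B^2\rceil$ and $M_0=0$. For $0\le j<J$, let $v_j$ be a unit eigenvector for the largest eigenvalue of $A_j=(\hat P-\hat P')[w_{M_j}XX^{\mathsf T}]$, and set $M_{j+1}=M_j+(\tau/J)v_jv_j^{\mathsf T}$.
4. Choose $j<J$ minimizing $\lambda_{\max}(A_j)$. With $w=w_{M_j}$, output $\mu_0+\hat P[wX]+\hat P'[(1-w)X]$.

**Algorithm 4: ReLU network estimation.** Each step uses fresh samples.

1. Run Algorithm 2. If $\eta>\eta_0$, output its list. Otherwise let $\theta'$ be its only element.
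2. Pair up samples. Apply Lemma 4 to $Z=\frac12(x-x')(x-x')^{\mathsf T}$ and to $8\operatorname{tr}Z$, obtaining $\hat Z$ and $\hat\Lambda^2$. Put $s^2=C_4(\|\hat Z\|+\epsilon\hat\Lambda^2)$, and change units so that $s=1$.
3. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times: replace $\theta'$ by the output of Algorithm 1, where Mean is Algorithm 3 with $\tau=\tau_0$ and $B=1+\hat\Lambda^2$.
4. Recompute the bias by steps 1–2 of Algorithm 1. If $\|\hat Z\|\le\epsilon\hat\Lambda^2$, use Lemma 4 as Mean. Otherwise use Algorithm 3 with $B=1+\hat\Lambda$ and $\tau=\sqrt{(\eta+\epsilon^2)/D_*}$, where $D_*=\tau_0^{-2}(\eta+\epsilon+\epsilon\hat\Lambda^2)$.
5. Output this bias and the matrix of $\theta'$, in the original units.

We count real arithmetic operations, and treat eigenvectors, low-dimensional inverses and projections as exact. Inverse-polynomial accuracy suffices for each. In particular, when $\max_i r_i\le2s$, the set $\mathcal K$ contains a unit ball in the off-diagonal variables $S_{ij}/(r_ir_j)$, so the ellipsoid method applies.

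## 4 Error Bounds for Parameter Estimation

Three propositions lead to the main theorem. The first says that decoding loses only a constant factor.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. If the first two answers in Algorithm 1 have error at most $e_1$, then $\|(a,r)-(b,\sigma)\|\le C_0e_1$. If also $\max(\lambda,C_0e_1)\le s$ and the last two answers have error at most $e_2$, then the algorithm does not abort, and*
$$\Delta_1(\hat\theta,\theta)\le C_0e_1,\qquad\Delta_2(\hat\theta,\theta)\lesssim s(e_1+e_2).$$

*Proof.* See Section 7. ∎

The second gives dimension-free error for every $p$, without knowledge of the scale of $W$.

**Proposition 2.** *Algorithm 2 uses $\tilde O(1/(p\epsilon^2))$ samples and polynomial time, and outputs at most $(1+\zeta)/p$ parameters. With probability $1-\delta$, one of them satisfies*
$$\Delta_1(\hat\theta,\theta)\lesssim\epsilon\Lambda+\lambda/p,\qquad\Delta_2(\hat\theta,\theta)\lesssim\epsilon\Lambda^2+\lambda^2/p^2.$$

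*Proof.* See Section 8. ∎

The third shows that the filter inherits only a small fraction of the error of $\theta'$. This holds even if $\theta$ and $\theta'$ generate mutually singular laws.

**Proposition 3.** *Let $s=1$, $\lambda\le1$, $\|\Sigma'\|\le12$ and $\Delta_1(\theta,\theta')+\Delta_2(\theta,\theta')\le D\le1$. Let $1\le B\le1/\epsilon$, and suppose that one of the following holds:*

- *$T=U_a$ for some $a\ge0$, and $B\ge\Lambda$;*
- *$T$ is $Q$ or $H$ in a run of Algorithm 1 whose earlier answers have error at most $D/C_0$, and $B\ge\Lambda^2$.*

*Then, with probability $1-\delta$, Algorithm 3 estimates $\mathbb ET$ with error*
$$O\big(\tau D+(\eta+\epsilon^2)/\tau+\epsilon B\big).$$

*Proof.* See Section 9. ∎

**Theorem 1.** *Let Assumption 1 hold, $p\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$. Algorithm 4, run with accuracy a small constant times $\epsilon$, uses $N=\tilde O(1/(p\epsilon^2))$ samples and time polynomial in $N$ and $d$. It outputs at most $(1+\zeta)/p$ parameters. With probability at least $1-\delta$, one of them satisfies*
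$$\|\hat\Sigma-WW^{\mathsf T}\|_F\le\epsilon\|W\|_F^2+C\frac{\eta}{p^2}\|W\|^2,\qquad
\|\hat b-b\|\le\epsilon\|W\|_F+C\frac{\sqrt{\eta\bar\eta}}{p}\|W\|,$$
*where $\eta=1-p$ and $\bar\eta=\min\{1,\ \eta+\epsilon\|W\|_F^2/\|W\|^2\}$.*

*Proof.* See Section 10. ∎

Take $\zeta=1/3$. In the regime $p>2/3$ and $\epsilon\gtrsim\sqrt\eta$, the theorem recovers both error bounds of Bulusu et al. (2022) up to constants. For $W=I_d$, their outlier term is $\eta d$, while ours is $O(\eta)$.

For the bias, note that $\sqrt{\eta\bar\eta}\,\lambda\le\eta\lambda+\sqrt{\eta\epsilon}\,\Lambda$. So for $p>1/2$, the error is at most $\epsilon\Lambda+C\eta\lambda$ given $\tilde O(\epsilon^{-2}+\eta^2\epsilon^{-4})$ samples. Some such trade-off is expected. For Gaussians with unknown covariance, there is evidence that efficient mean estimation with error $o(\sqrt\eta)$ needs about $d^2$ samples (Diakonikolas et al., 2024).

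**Corollary 1.** *Let $p>(1+\zeta)/2$, and let $WW^{\mathsf T}$ have condition number at most $\kappa<\infty$. With $\kappa^2d^2\epsilon^{-2}\,\mathrm{polylog}(\kappa d/(\epsilon\delta))$ samples, with probability $1-\delta$,*
$$\mathrm{TV}\big(\mathcal D(\hat\Sigma^{1/2},\hat b),\mathcal D(W,b)\big)\le\epsilon+C\kappa(1-p).$$

*Proof.* See Section 11. ∎

The corresponding term in Bulusu et al. (2022) is $\kappa d(1-p)$. We close this section with lower bounds, which hold regardless of running time.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) Let $1/2<p<1$. For any $d$ and $N$, no single estimate achieves $\|\hat\Sigma-\Sigma\|_F\le c_0\eta\lambda^2$ with probability $2/3$ on all instances. The same holds for $\|\hat b-b\|\le c_0\eta\lambda$.*

*(b) Let $W=I_d$ and $\epsilon\le c_0$. Suppose that, on all such instances, a list of at most $2^d$ vectors contains one within $\epsilon\Lambda$ of $b$ with probability $2/3$. Then $N\ge c_0/(p\epsilon^2)$.*

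*(c) The guarantee of Theorem 1 with $\delta<p$ requires lists of size at least $\lfloor1/p\rfloor$.*

*(d) Let $1/2<p<1$, $0<\gamma\le1$, and let $d$ be even. If $b=-\gamma\sigma$ is allowed, then for any $N$, no single estimate achieves $\|\hat\Sigma-\Sigma\|_F\le c_0\gamma^2\lambda^2\sqrt d/\log(d/\eta)$ with probability $2/3$ on all instances.*

*Proof.* See Section 12. ∎

For $W=I_d$ and large $d$, the term $\epsilon\Lambda$ dominates the bias bound in Theorem 1. Thus (b) matches our sample size up to logarithms for every $p$.

## 5 Conclusion

The error that outliers cause in a single-layer ReLU network is controlled by the spectral norm of the weights, for any positive fraction of inliers and any rank. Three questions remain open. We have not shown that the powers of $1/p$ in the error are optimal as $p\to0$. We have not determined the best efficient trade-off for the bias. Finally, our running time is a larger polynomial than the $\tilde O(d^2N)$ of Bulusu et al. (2022), and we have not evaluated the algorithm experimentally.

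## References

Bhattacharyya A., Daskalakis C., Gouleakis T., Wang Y. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

Bulusu S., Joseph G., Gursoy M. C., Varshney P. K. Learning distributions generated by single-layer ReLU networks in the presence of arbitrary outliers. NeurIPS, 2022.

Charikar M., Steinhardt J., Valiant G. Learning from untrusted data. STOC, 2017.

Chatterjee S. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

Chen M., Gao C., Ren Z. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.

Cho Y., Saul L. Kernel methods for deep learning. NeurIPS, 2009.

Diakonikolas I., Kamath G., Kane D., Li J., Moitra A., Stewart A. Robustly learning a Gaussian: Getting optimal error, efficiently. SODA, 2018a.

Diakonikolas I., Kamath G., Kane D., Li J., Moitra A., Stewart A. Robust estimators in high dimensions without the computational intractability. SIAM Journal on Computing, 2019.

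Diakonikolas I., Kane D., Kongsgaard D., Li J., Tian K. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021. arXiv:2011.09973.

Diakonikolas I., Kane D., Lee J., Pensia A., Pittas T. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966, 2023.

Diakonikolas I., Kane D., Pensia A. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020. arXiv:2007.15618.

Diakonikolas I., Kane D., Stewart A. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018b.

Diakonikolas I., Karmalkar S., Pang S., Potechin A. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

Genton M., Ronchetti E. Robust indirect inference. Journal of the American Statistical Association, 2003.

Hampel F., Ronchetti E., Rousseeuw P., Stahel W. Robust Statistics: The Approach Based on Influence Functions. Wiley, 1986.

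Huber P. Robust estimation of a location parameter. Annals of Mathematical Statistics, 1964.

Ivkov M., Kothari P. List-decodable covariance estimation. STOC, 2022.

Jalal A., Kang J., Uppal A., Ramchandran K., Price E. Learning a 1-layer conditional generative model in total variation. NeurIPS, 2023.

Lai K., Rao A., Vempala S. Agnostic estimation of mean and covariance. FOCS, 2016.

Lepski O. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1990.

Liu H., Sridharan D. N., Steurer D., Wiedmer M. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.

Maurer A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

Oliveira R. I. Sums of random Hermitian matrices and an inequality by Rudelson. Electronic Communications in Probability, 2010.

Pisier G. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

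Wu S., Dimakis A., Sanghavi S. Learning distributions generated by one-layer ReLU networks. NeurIPS, 2019.

## 6 Toolbox

For a random vector $X$, write $\|X\|_{L^k}=(\mathbb E\|X\|^k)^{1/k}$.

**Lemma 1 (Gaussian moment inequality; Pisier, 1986).** *For a locally Lipschitz function $f$ of a standard Gaussian vector and $k\ge2$, we have $\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\|\nabla f\|_{L^k}$. Also $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ (Poincaré inequality).*

**Lemma 2 (Oliveira, 2010, Lemma 1).** *If $X_1,\dots,X_n$ are i.i.d. with $\|X_1\|\le R$ and $\|\mathbb EX_1X_1^{\mathsf T}\|\le1$, then*
$$\mathbb P\Big(\Big\|\tfrac1n\sum_iX_iX_i^{\mathsf T}-\mathbb EX_1X_1^{\mathsf T}\Big\|\ge t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{16R^2+8R^2t}\Big).$$

**Lemma 3 (Diakonikolas et al., 2021, Theorem 3).** *Suppose a finite point set has a subset of fraction at least $\alpha\in(0,1/2)$ whose empirical second moment about $\mu$ is at most $\nu^2I$. Given $\alpha$ and $\nu$, a polynomial-time algorithm returns $O(1/\alpha)$ vectors. With probability $0.9$, one is within $O(\nu/\sqrt\alpha)$ of $\mu$.*

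Any prescribed ratio of the number of points to the dimension can be met by repeating points or appending zero coordinates.

**Lemma 4 (Diakonikolas et al., 2020, Proposition 1.6).** *Take $n$ i.i.d. vectors with unknown covariance $V$, and let an adversary replace at most a given fraction $\alpha$ of them. Suppose $\alpha'=\alpha+\log(1/\delta)/n$ is below a small constant. Then a polynomial-time algorithm estimates the mean within $O(\sqrt{\operatorname{tr}V/n}+\sqrt{\alpha'\|V\|})$ with probability $1-\delta$.*

In our model, $n=C\log(1/\delta)/\epsilon^2$ or more samples have outlier fraction at most $2\eta+\epsilon^2$ with probability $1-\delta$, by Bernstein's inequality. The error in Lemma 4 is then $O(\epsilon\sqrt{\operatorname{tr}V}+\sqrt{\eta\|V\|})$.

**Lemma 5 (Maurer, 2016).** *Let $G$ be $1$-Lipschitz on $\mathbb R^2$, and let $\varepsilon_i,\varepsilon_i'$ be independent random signs. For fixed points $X_i$ and any class of pairs of functions $(f,q)$,*
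$$\mathbb E\sup\sum_i\varepsilon_iG(f(X_i),q(X_i))\le\sqrt2\,\mathbb E\sup\sum_i\big(\varepsilon_if(X_i)+\varepsilon_i'q(X_i)\big).$$

We also use two elementary facts. Applying Cauchy–Schwarz to each column of $\mathbb EX(Y-X)^{\mathsf T}$ gives
$$\|\mathbb EYY^{\mathsf T}-\mathbb EXX^{\mathsf T}\|_F\le2\|\mathbb EXX^{\mathsf T}\|^{1/2}\|Y-X\|_{L^2}+\|Y-X\|_{L^2}^2.\tag2$$
Next, Gaussian integration by parts gives $\mathbb Exz^{\mathsf T}=\operatorname{diag}(\mathbb P(y_i>0))W$. These probabilities are at least $1/2$ on nonzero rows. Since $\operatorname{Cov}x\succeq(\mathbb Exz^{\mathsf T})(\mathbb Exz^{\mathsf T})^{\mathsf T}$, this and the Poincaré inequality yield
$$\lambda^2/4\le\|\operatorname{Cov}x\|\le\lambda^2,\qquad\Lambda^2/4\le\operatorname{tr}\operatorname{Cov}x\le\Lambda^2.\tag3$$

## 7 Proof of Proposition 1

**Lemma 6.** *The map $\Gamma$ is a bijection from $\mathbb R_+^2$ onto a closed convex cone, and its inverse is Lipschitz. For $a\ge0$, we have $\|\mathbb E_\theta U_a-\mathbb E_{\theta'}U_a\|\le\Delta_1(\theta,\theta')$. With $\Gamma$ applied coordinatewise, every $a'$ satisfies*
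$$\|(a,a')-\Gamma(b,\sigma)\|\le2\|a-\mathbb E_\theta U_0\|+\|a'-\mathbb E_\theta U_a\|.\tag4$$

*Proof.* The function $\psi$ is $1$-Lipschitz, and $\Gamma(b,\sigma)=(\mathbb EU_0,\mathbb EU_{\mathbb EU_0})$. This gives both inequalities.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For scalar $\sigma>0$, put $t=b/\sigma\ge0$ and $t'=t-\psi(t,1)=-\psi(-t,1)<0$. Since $\nabla\psi=(\Phi(t),\phi(t))$, the Jacobian of $\Gamma$ has bounded entries and determinant
$$\Phi(t)\phi(t')-\phi(t)\Phi(t').$$
This is positive because $\phi/\Phi$ is strictly decreasing. It tends to $\phi(0)$ as $t\to\infty$, so it is bounded below by a positive constant.

The map $\Gamma$ is continuous and positively homogeneous, and it sends $\mathbb R_+^2\setminus\{0\}$ into itself. A positive determinant means that the polar angle of the image increases strictly with that of the argument. Hence $\Gamma$ is a bijection onto a convex sector, in whose interior the inverse has bounded derivative. ∎

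**Lemma 7.** *For standard normals $g,g'$ with correlation $\rho$, we have $\operatorname{Cov}(g_+,g'_+)=c(\rho)$ and $\mathbb E\max(g_+,g_+')=h(\rho)$. Moreover,*
$$|c(\rho)-c(\rho')|\lesssim|\rho-\rho'|\lesssim|h(\rho)-h(\rho')|.$$
*The first inequality can be reversed if $\max(\rho,\rho')\ge-1/2$, and the second if $\min(\rho,\rho')\le0$.*

*Proof.* We have $\frac{d}{d\rho}\mathbb Eg_+g_+'=\mathbb P(g>0,g'>0)=\arccos(-\rho)/(2\pi)$. This gives the formula for $c$, and shows that $c$ is Lipschitz, convex and strictly increasing. By convexity, a chord with right endpoint at least $-1/2$ is at least as steep as the chord over $[-1,-1/2]$.

By symmetry, $\mathbb E|g_+-g'_+|=\frac12\mathbb E|g-g'|=\sqrt{(1-\rho)/\pi}$, which gives $h$. The remaining claims follow from
$$|\sqrt{1-\rho}-\sqrt{1-\rho'}|=\frac{|\rho-\rho'|}{\sqrt{1-\rho}+\sqrt{1-\rho'}}.\qquad∎$$

For a function $F$ on $[-1,1]$, let $[F]_\theta$ be the matrix $(r_ir_jF(\rho_{ij}))_{ij}$ formed from the correlations of $\theta$. We omit $\theta$ when it is clear. For a nonsmooth function, $\|\nabla f\|$ denotes its local Lipschitz constant in $y$.

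**Lemma 8.** *Let $\theta$ be any parameter, let $a,r\ge0$, and put $\beta=\|(a,r)-(b,\sigma)\|$. Suppose $\lambda+\beta\lesssim s$ and $\sum_{j:(i,j)\in\mathcal E}r_j^2\lesssim s^2$ for all $i$. Then:*

*(a) $\|\Sigma-[\mathrm{id}]\|_F+\|s\,\mathbb EQ-[c]\|_F+\big\|s\,\mathbb EH-[h]|_{\mathcal E}\big\|\lesssim s\beta$.*

*(b) Let $T$ be $Q$, $H$ or any $U_{a'}$ with $a'\ge0$. For a unit vector $v$, $f=\langle v,T\rangle$ and $k\ge2$,*
$$\|\nabla f\|_{L^k}\lesssim1+\sqrt k\lambda/s,\qquad\|f-\mathbb Ef\|_{L^k}\lesssim\sqrt k\lambda+k\lambda^2/s.$$

*(c) $\|T-\mathbb ET\|_{L^k}\lesssim k\Lambda$ for $U_{a'}$ and $H$, and $\|Q-\mathbb EQ\|_{L^k}\lesssim k(\Lambda+\Lambda^2/s)$.*

*Proof.* (a) Put $\tilde U_i=r_i(g_i)_+$ and $\beta_i=\|(a_i-b_i,r_i-\sigma_i)\|$. Then $\|U_{a,i}-\tilde U_i\|_{L^2}\le\beta_i$. The vector $\tilde U$ has mean $r/\sqrt{2\pi}$ and covariance $[c]$. By the Poincaré inequality,
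$$\|\mathbb E\bar U\|\le\beta,\qquad\mathbb E\bar U\bar U^{\mathsf T}\preceq(\lambda^2+\beta^2)I.\tag5$$
Apply (2) to $y-b$ and $(r_ig_i)_i$, and then to $\bar U$ and $\tilde U-\mathbb E\tilde U$. This bounds the first two terms. For the third, use $|s\,\mathbb EH_{ij}-[h]_{ij}|\le r_j\beta_i+r_i\beta_j$ and the degree bound.

(b) The map $U_{a'}$ is $1$-Lipschitz in $y$. The map $H$ is $O(1)$-Lipschitz, because
$$s^2\|H(y)-H(y')\|^2\le\sum_{(i,j)\in\mathcal E}\big(r_j^2(y_i-y_i')^2+r_i^2(y_j-y_j')^2\big)\lesssim s^2\|y-y'\|^2.$$
For $Q$, write $f=\bar U^{\mathsf T}V\bar U/s$ with $V$ symmetric and $\|V\|_F\le1$. Then $\|\nabla f\|\le2\|V\bar U\|/s$. The function $\|V\bar U\|$ has mean $O(s)$ by (5), and it is $\lambda$-Lipschitz in $z$. Lemma 1 gives the first bound. A second application gives the other.

(c) Let $y'$ be an independent copy of $y$, so that $\|y-y'\|_{L^k}\lesssim\sqrt k\Lambda$. By Jensen's inequality, it suffices to bound $\|T(y)-T(y')\|_{L^k}$. This settles the Lipschitz features, and also gives $\|\bar U\|_{L^k}\lesssim\sqrt k\Lambda+\beta$. For $Q$, apply Cauchy–Schwarz to
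$$s\|Q(y)-Q(y')\|_F\le\|y-y'\|\big(\|\bar U(y)\|+\|\bar U(y')\|\big).\qquad∎$$

We now prove the proposition. Taking a positive part does not increase the error of $\mu_1$. By (4), $(\mu_1,\mu_2)$ is within $3e_1$ of $\Gamma(b,\sigma)$. Lemma 6 therefore gives $\beta\le C_0e_1$.

Suppose that $\lambda,\beta\le s$. Then $r_i\le2s$, so there is no abort. The matrix $[\mathrm{id}]$ is the covariance of $(r_ig_i)_i$, so its norm is at most $(\lambda+\beta)^2\le4s^2$. The Poincaré inequality gives the same bound for $[c]$. Since $c(1)>1/3$, both $[\mathrm{id}]$ and $[c]/c(1)$ lie in $\mathcal K$.

By (1), Lemma 8 applies. Projection is nonexpansive, so
$$\|c(1)S-[c]\|_F\lesssim s\big(\beta+\|\mu_3-\mathbb EQ\|\big).\tag6$$
Lemma 7 bounds $r_ir_j|\hat\rho_{ij}-\rho_{ij}|$ by a constant times $|c(1)S_{ij}-[c]_{ij}|$ off $\mathcal E$. On $\mathcal E$, it bounds this quantity by a constant times $|s\mu_{4,ij}-[h]_{ij}|$. Summing squares and projecting gives $\|\hat\Sigma-[\mathrm{id}]\|_F\lesssim s(e_1+e_2)$. Lemma 8(a) now bounds $\Delta_2$. Finally, $\Delta_1=\beta$ because $\hat\Sigma_{ii}=r_i^2$. ∎

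## 8 Proof of Proposition 2

We first make list decoding independent of the dimension, by projecting onto the span of a separate batch.

**Lemma 9.** *Suppose $\operatorname{Cov}T\preceq\nu^2I$ for a known $\nu$, and $\operatorname{tr}\operatorname{Cov}T\le B^2$. From $\tilde O(1/(p\epsilon^2))$ samples, one can compute $O(\log(1/\delta)/p)$ vectors in polynomial time. With probability $1-\delta$, one is within $O(\epsilon B+\nu/p)$ of $\mathbb ET$.*

*Proof.* Put $n=\lceil C/\epsilon^2\rceil$ and $n'=\lceil Cn\log n\rceil$. Draw batches of sizes $\lceil2n/p\rceil$ and $\lceil2n'/p\rceil$. With probability $0.99$, they contain at least $n$ and $n'$ inliers, respectively.

Let $\Pi$ project onto the span of the values of $T$ on the first batch. Its rank is at most $3n/p$. The span contains an average of $n$ inliers, so $\|\Pi\mathbb ET-\mathbb ET\|\le10B/\sqrt n$ with probability $0.99$.

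Consider $X=\Pi(T-\mathbb ET)/\nu$ on $n'$ inliers of the second batch. We have $\mathbb E\|X\|^2\le3n/p$. By Markov's inequality, with probability $0.99$, at least half of these inliers satisfy $\|X\|^2\le R^2:=1200n/p$.

Apply Lemma 2 with $t=1/p$ to $X\mathbb 1\{\|X\|\le R\}$. With probability $0.99$, the points $\Pi T$ of the retained inliers have second moment at most $(4\nu^2/p)I$ about $\Pi\mathbb ET$. They form at least a fraction $p/6$ of the batch. Lemma 3, applied to the whole projected batch, then has error $O(\nu/p)$.

The procedure succeeds with probability at least $1/2$. Repeat it $O(\log(1/\delta))$ times and join the lists. ∎

**A good candidate exists.** Put $s_*=C_1(\lambda/p+\epsilon\Lambda)$, so that $C_1\epsilon\le s_*/\Lambda\le2C_1/p$. For independent inliers, (3) gives $\mathbb E\|x-x'\|^2\asymp\Lambda^2$, and $\mathbb E\|x-x'\|^4\le\mathbb E\|y-y'\|^4\lesssim\Lambda^4$. The Paley–Zygmund and Markov inequalities show that $\|x-x'\|\asymp\Lambda$ with constant probability. Hence, with probability $1-\delta$, step 1 produces some $s\in[s_*,2s_*]$.

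Fix such an $s$, and follow the branch that always takes the most accurate answer. Each feature on this branch is independent of the batch used for it. For a suitable absolute $C'$, the value $\nu=C'ps/C_1\ge C'\lambda$ is valid in Lemma 9 for $U_a$. By Lemma 8(b), it is also valid for $Q$ and $H$ once $\beta\le s$.

The first two errors are $O(\epsilon\Lambda+s/C_1)=O(s/C_1)$, which is at most $s/C_0$ for large $C_1$. The last two errors are then $O(s+\epsilon\Lambda^2/s)$, by Lemma 8(c). Proposition 1 gives a candidate with
$$s\in[s_*,2s_*],\qquad\Delta_1(\hat\theta,\theta)\le s,\qquad\Delta_2(\hat\theta,\theta)\lesssim s^2+\epsilon\Lambda^2\lesssim t.\tag7$$
The last step uses $\Lambda\le\sqrt{\operatorname{tr}\hat\Sigma}+s$. Call a candidate satisfying (7) *good*.

**Lemma 10.** *For suitable $C_2$ and $C_3$, one can assign disjoint, efficiently decidable sets $A^1,A^2$ to any far candidates $\theta^1,\theta^2$, with the following property. If $\theta^l$ is good, an inlier falls outside $A^l$ with probability at most $\exp(-C_1^2/p^2)$.*

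*Proof.* Let $s$ and $t\ge s^2$ be the larger scale and the larger tolerance of the pair. We construct a feature $T$ and vectors $u^1,u^2$. The set $A^l$ consists of those $x$ for which $T(x)$ is strictly closer to $u^l$ than to the other vector. Put $G=\|u^1-u^2\|$ and $f=\langle u^1-u^2,T\rangle/G$.

Suppose $\theta^l$ is good and $\|\mathbb ET-u^l\|\le G/4$. Then $x\notin A^l$ forces $|f-\mathbb Ef|\ge G/4$. For $k=C_1^2/p^2\le s^2/\lambda^2$, Lemma 8(b) gives $\|f-\mathbb Ef\|_{L^k}\lesssim s$. Markov's inequality bounds the failure probability by $e^{-k}$, provided $G/s$ exceeds a sufficiently large constant. We verify these two conditions in two cases.

*Case 1: $\Delta_1(\theta^1,\theta^2)>C_2s$.* Take $a=\mathbb E_{\theta^1}x$, $T=(U_0,U_a)$ and $u^l=\mathbb E_{\theta^l}T$. Lemma 6 gives $G\gtrsim C_2s$. It also gives $\|\mathbb ET-u^l\|\le\sqrt2s$ when $\theta^l$ is good. Choose $C_2$ large.

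*Case 2: $\Delta_1(\theta^1,\theta^2)\le C_2s$ and $\Delta_2(\theta^1,\theta^2)>C_3t$.* Take $(a,r)=(b^1,\sigma^1)$ and $\mathcal E=\mathcal E(\Sigma^1)\cap\mathcal E(\Sigma^2)$. Put
$$T=(Q,H),\qquad u^l=\big([c]_{\theta^l},\ [h]_{\theta^l}|_{\mathcal E}\big)/s.$$
Lemma 8 applies to $\theta^1$ and $\theta^2$, and also to $\theta$ if either candidate is good. Its constants depend on $C_2$ but not on $C_3$.

Off $\mathcal E$, one of the two candidate correlations is at least $-1/4$. So Lemmas 7 and 8(a) give
$$sG\gtrsim\|[\mathrm{id}]_{\theta^1}-[\mathrm{id}]_{\theta^2}\|_F\ge C_3t-O(s^2).$$
On $\mathcal E$, both candidate correlations are negative. If $\theta^l$ is good, the same lemmas therefore give
$$s\|\mathbb ET-u^l\|\lesssim s^2+\|[\mathrm{id}]_\theta-[\mathrm{id}]_{\theta^l}\|_F\lesssim t.$$
Choose $C_3$ large. ∎

**A good candidate is never deleted.** Condition on the candidates and fix a good one. Their number $L$ is polynomial in $p^{-1}\log(2/(\epsilon\delta))$. Let the validation batch have $N_v=C\log(L/\delta)/p$ points, and put $\gamma=\zeta/4$. With probability $1-\delta$, it has $n\ge(1-\gamma)pN_v$ inliers.

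Fix $K$ pairwise far candidates that include the good one. The probability that more than $\gamma n$ inliers miss its cell is at most
$$2^n\big(Ke^{-C_1^2/p^2}\big)^{\gamma n}\le e^{-Kn},$$
because $K\le3/p$ and $C_1$ is large. A union bound over at most $L^K$ such families costs $(Le^{-n})^K\le\delta$.

Outside this event, the good cell always contains at least
$$(1-\gamma)^2pN_v\ge\frac{pN_v}{1+\zeta}>\frac{N_v}K$$
points. The $K$ cells are disjoint, so the good cell is never the smallest.

The algorithm stops after at most $L$ deletions. In the last scan, the good candidate is either kept or is not far from a kept candidate $\hat\theta$ of no larger scale. In the latter case, $\Delta_1(\hat\theta,\theta)\lesssim s_*$, and hence $\operatorname{tr}\hat\Sigma\lesssim\Lambda^2+s_*^2$. Both tolerances are then $O(s_*^2+\epsilon\Lambda^2)$, and so is $\Delta_2(\hat\theta,\theta)$. Rescaling $\delta$ completes the proof. ∎

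## 9 Proof of Proposition 3

The main step is to show that filtered moments depend on the parameter in a Lipschitz manner, despite the kinks of the features and the possible singularity of $\Sigma$. We use Gaussian interpolation with a smoothed maximum, as in Chatterjee (2005).

**Lemma 11.** *Under the hypotheses of Proposition 3, let $X=T-\mu_0$ with $\|\mu_0-\mathbb E_{\theta'}T\|\le1$. Then $\|\mathbb E_\theta X\|\lesssim1$. For all $M\succeq0$ with $\operatorname{tr}M\le\tau$,*
$$\big\|(\mathbb E_\theta-\mathbb E_{\theta'})[(1-w_M)X]\big\|\lesssim\tau D,\qquad\big\|(\mathbb E_\theta-\mathbb E_{\theta'})[w_MXX^{\mathsf T}]\big\|\lesssim D,$$
*where the second norm is spectral.*

*Proof.* Put $P=U_a$ if $T$ is $U_a$ or $Q$, and $P=H$ otherwise. Each coordinate $P_\alpha$ is a maximum of two or three affine functions of $y$. Define
$$\omega_\alpha=\sum_\chi|\mathrm{sd}_\theta(\chi)-\mathrm{sd}_{\theta'}(\chi)|,$$
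where $\chi$ ranges over the pairwise differences of these functions and sd is the standard deviation.

*Step 1: $\|\omega\|\lesssim D$.* For $P=U_a$, this holds because $\omega_i=|\sigma_i-\sigma_i'|$.

For $P=H$, the affine functions are $0$, $r_j(y_i-a_i)$ and $r_i(y_j-a_j)$. By the triangle inequality,
$$\big|\mathrm{sd}_\theta(r_jy_i-r_iy_j)-r_ir_j\sqrt{2-2\rho_{ij}}\big|\le r_j|\sigma_i-r_i|+r_i|\sigma_j-r_j|,$$
and likewise for $\theta'$. Proposition 1 gives $\beta\le D$. Using (1), we obtain
$$\|\omega\|\lesssim D+\big\|([h]_\theta-[h]_{\theta'})|_{\mathcal E}\big\|.$$
Pairs with $\rho_{ij}\le0$ contribute $O(\|[\mathrm{id}]_\theta-[\mathrm{id}]_{\theta'}\|_F)=O(D)$, by Lemmas 7 and 8(a). A pair in $\mathcal E$ with $\rho_{ij}>0$ has $[c]_{ij}>0$ and $S_{ij}<-r_ir_j/4$. For such a pair, $r_ir_j\lesssim|c(1)S_{ij}-[c]_{ij}|$. Since $h$ is bounded, these pairs contribute $O(D)$ by (6).

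*Step 2: interpolation.* Replace each maximum of affine functions $\chi_u$ by $\nu\log\sum_ue^{\chi_u/\nu}$. This changes $P_\alpha$ by at most $\nu\log3$, and the new gradient is a convex combination of the $\nabla\chi_u$. The proof of Lemma 8(b) therefore remains valid for small $\nu$. We prove bounds that are uniform in small $\nu$, and let $\nu\to0$ by dominated convergence.

Put $\theta_t=(1-t)\theta'+t\theta$, $\dot b=b-b'$ and $\dot\Sigma=\Sigma-\Sigma'$. Along this path, $\|\Sigma_t\|\le12$. Each $\sigma_{t,i}$ lies between $\sigma_i$ and $\sigma'_i$, so $\Delta_1(\theta_t,\theta)\le1$. Thus Lemma 8 applies uniformly in $t$. For smooth $F$ with polynomially bounded derivatives, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E_tF=\mathbb E_t\mathcal LF,\qquad\mathcal LF=\langle\dot b,\nabla F\rangle+\tfrac12\langle\dot\Sigma,\nabla^2F\rangle.$$
This identity does not require $\Sigma_t$ to be invertible.

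*Step 3: the kinks.* We claim that
$$\int_0^1\mathbb E_t\big|F\langle\dot\Sigma,\nabla^2P_\alpha\rangle\big|\,dt\lesssim\omega_\alpha\sup_t\big(\|F\|_{L^2}+\|\nabla F\|_{L^2}\big).\tag8$$
Let $\pi_u$ be the softmax weights. The Hessian of $P_\alpha$ is the sum, over pairs $u<u'$, of $\nu^{-1}\pi_u\pi_{u'}\nabla\chi\nabla\chi^{\mathsf T}$, where $\chi=\chi_u-\chi_{u'}$. Moreover, $\pi_u\pi_{u'}\le e^{-|\chi|/\nu}$.

Fix a pair and put $\varsigma_t=\mathrm{sd}_{\theta_t}(\chi)$. Since $\varsigma_t^2$ is affine in $t$, either it vanishes identically and the pair contributes nothing, or $\varsigma_t$ is positive and monotone on $(0,1)$. In the latter case, $\langle\dot\Sigma,\nabla\chi\nabla\chi^{\mathsf T}\rangle=2\varsigma_t\dot\varsigma_t$.

Write $y=b_t+\Sigma_t^{1/2}z$, and rotate $z$ so that $\chi=\mathrm{const}+\varsigma_tz_1$. The function $R(z_1)=\phi(z_1)\mathbb E_t[|F|\mid z_1]$ vanishes at infinity. Hence
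$$\sup R\le\int|R'|\le\mathbb E_t|z_1F|+\sqrt{12}\,\mathbb E_t\|\nabla F\|.$$
Also $\mathbb E_t[|F|\nu^{-1}e^{-|\chi|/\nu}]\le2\sup R/\varsigma_t$. The factors $\varsigma_t$ cancel, and $\int_0^1|\dot\varsigma_t|\,dt=|\varsigma_1-\varsigma_0|$. This proves (8).

*Step 4: one direction.* Put $\|F\|_*=\sup_t(\|F\|_{L^4}+\|\nabla F\|_{L^4})$. For $f=\langle v,X\rangle$ with $\|v\|=1$, we claim that
$$\int_0^1\big|\mathbb E_t[F\,\mathcal Lf]\big|\,dt\lesssim D\|F\|_*.\tag9$$
Lemma 8(b) handles the term containing $\dot b$. If $T=P$, then (8) handles the Hessian term, because $\sum_\alpha|v_\alpha|\omega_\alpha\le\|\omega\|$.

If $T=Q$, put $\bar P=P-r/\sqrt{2\pi}$. Then $f=\bar P^{\mathsf T}V\bar P+\mathrm{const}$ for a symmetric $V$ with $\|V\|_F\le1$, and
$$\nabla^2f=2\,\Xi V\Xi+2\sum_i(V\bar P)_i\nabla^2P_i,$$
where $\Xi$ is diagonal with entries in $[0,1]$. The first term contributes $O(\|\dot\Sigma\|_F\|F\|_*)$. Let $V_i$ be the $i$-th row of $V$. By (5) and Lemma 1, $\|(V\bar P)_i\|_*\lesssim\|V_i\|$. Applying (8) to $F\cdot(V\bar P)_i$ bounds the second term by a constant times
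$$\sum_i\omega_i\|V_i\|\|F\|_*\le\|\omega\|\|F\|_*.$$
This proves (9).

Taking $F=1$ shows that $\|\mathbb E_tX\|\lesssim1$ for all $t$. Consequently, $f$ and $\nabla f$ have bounded moments of every fixed order, uniformly in $t$ and $v$.

*Step 5: the weights.* Diagonalize $M$ to write $q=X^{\mathsf T}MX=\sum_j\gamma_jf_j^2$, where $\gamma_j\ge0$, $\sum_j\gamma_j\le\tau$, and each $f_j$ is as in Step 4. Every fixed $L^k$ norm of $q$ and $\nabla q$ is $O(\tau)$. For a smooth function $G(f,q)$,
$$\mathcal LG=G_f\mathcal Lf+G_q\sum_j\gamma_j\big(2f_j\mathcal Lf_j+\nabla f_j^{\mathsf T}\dot\Sigma\nabla f_j\big)+\tfrac12G_{ff}\nabla f^{\mathsf T}\dot\Sigma\nabla f+G_{fq}\nabla f^{\mathsf T}\dot\Sigma\nabla q+\tfrac12G_{qq}\nabla q^{\mathsf T}\dot\Sigma\nabla q.$$
Take expectations and integrate over $t$. Bound the terms containing $\mathcal L$ by (9). Bound the others by Hölder's inequality and $\|\dot\Sigma\|\le D$.

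For $G=e^{-q}f^2$, each term is $O(D)$. For $G=(1-e^{-q})f$, we have $\|G_f\|_*\lesssim\tau$ and $G_{ff}=0$. Every other term contains $\gamma_j$ or $\nabla q$, so the total is $O(\tau D)$. Taking the supremum over $v$ finishes the proof. ∎

The weights are chosen from the data, so we also need concentration that is uniform over them.

**Lemma 12.** *Let $1\le B\le1/\epsilon$. Suppose $\|\langle v,X\rangle\|_{L^k}\lesssim k$ and $\|X\|_{L^k}\lesssim kB$ for all unit $v$ and $k\ge2$. Let $\ell=C\log(n/\delta)$ and $n\ge C''\ell^7/\epsilon^2$, with sufficiently large constants. Let $X_1,\dots,X_n$ be independent copies of $X\mathbb 1\{\|X\|\le\ell B\}$. With probability $1-\delta$,*
$$\Big|\frac1n\sum_iw_M(X_i)\langle v,X_i\rangle^j-\mathbb E\,w_M(X)\langle v,X\rangle^j\Big|\le\epsilon B$$
*for $j=1,2$, all unit $v$, and all $M\succeq0$ with $\operatorname{tr}M\le1$.*

*Proof.* The moment bounds give exponential tails, so truncation changes each expectation by at most $1/n$.

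Put $\xi=B\ell^{3/2}/\sqrt n\le1$. By Lemma 2, the empirical second moment matrix deviates from its mean by $O(\xi)$, both in expectation and with probability $1-\delta/2$. Desymmetrization gives $\mathbb E\|\frac1n\sum_i\varepsilon_iX_iX_i^{\mathsf T}\|\lesssim\xi$. Also $\mathbb E\|\frac1n\sum_i\varepsilon_iX_i\|\le\ell B/\sqrt n\le\xi$. These two quantities bound the Rademacher complexities of the classes $q=X^{\mathsf T}MX$ and $f=\langle v,X\rangle$.

Let $\bar f$ be $f$ clipped to $[-\ell,\ell]$. The map $(f,q)\mapsto e^{-|q|}\bar f^{\,j}$ is bounded by $\ell^2$ and is $O(\ell^2)$-Lipschitz. Symmetrization, Lemma 5 and the bounded differences inequality show that its empirical means deviate uniformly by $O(\ell^2\xi)$, with probability $1-\delta/2$.

Clipping changes each summand by at most $f^2-\bar f^2$, whose expectation is at most $1/n$. Its empirical mean is $O(\ell^2\xi)$, by the bounds already proved for $f^2$ and, with $M=0$, for $\bar f^2$. The total deviation is $O(B\ell^{7/2}/\sqrt n)$, which is at most $\epsilon B$. ∎

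We now prove the proposition. Lemma 8 supplies the moment bounds for Lemma 12 under both parameters, since $\sqrt{\operatorname{tr}\Sigma'}\le\Lambda+1$. Applying Lemma 12 with $M=0$ to $T-\mathbb E_{\theta'}T$ gives $\|\mu_0-\mathbb E_{\theta'}T\|\le\epsilon B\le1$. Here we use that, with probability $1-\delta$, no point of that batch exceeds the truncation radius. Condition on $\mu_0$, so that Lemma 11 applies.

Split $\hat P=\hat P_{\rm in}+\hat P_{\rm out}$, giving each point mass $1/n$. Apply Lemma 12 to the simulated values of $X$, and to the data values multiplied by the inlier indicator. With probability $1-O(\delta)$, the following statements hold for all the weighted moments under consideration:

- $\hat P'$ is within $\epsilon B$ of $\mathbb E_{\theta'}$;
- $\hat P_{\rm in}$ is within $\epsilon B$ of $p\,\mathbb E_\theta$, and hence within $O(\epsilon B+\eta)$ of $\mathbb E_\theta$;
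- $\hat P_{\rm out}$ has total mass at most $\eta'=2\eta+\epsilon^2$.

Put $O_j=\hat P_{\rm out}[w_{M_j}XX^{\mathsf T}]\succeq0$. By Lemma 11,
$$\|A_j-O_j\|\lesssim D+\eta+\epsilon B.$$
After truncation, $(\tau/J)\langle v_j,X\rangle^2\le1$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\eta'\ge\hat P_{\rm out}[w_{M_0}-w_{M_J}]\ge\frac\tau{2J}\sum_{j<J}v_j^{\mathsf T}O_jv_j.$$
Some $j$ therefore has $\lambda_{\max}(A_j)\le2\eta'/\tau+O(D+\eta+\epsilon B)$. The selected index satisfies the same bound, so for that index $\|O_j\|\lesssim\eta'/\tau+D+\epsilon B$. By Cauchy–Schwarz,
$$\|\hat P_{\rm out}[wX]\|\le\sqrt{\eta'\|O_j\|}\lesssim\eta'/\tau+\tau D+\epsilon B.$$

The output minus $\mathbb E_\theta T$ equals
$$\hat P_{\rm out}[wX]+(\hat P_{\rm in}-\mathbb E_\theta)[wX]+(\hat P'-\mathbb E_{\theta'})[(1-w)X]+(\mathbb E_{\theta'}-\mathbb E_\theta)[(1-w)X].$$
We have just bounded the first term. The next two are $O(\eta+\epsilon B)$, and the last is $O(\tau D)$ by Lemma 11. Rescaling $\delta$ completes the proof. ∎

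## 10 Proof of Theorem 1

It suffices to prove the bounds up to constants for small $\epsilon$, and then rescale $\epsilon$. We run each subroutine with failure probability $\delta/(C\log(2/\epsilon))$.

If $\eta>\eta_0$, then $\eta\asymp\bar\eta\asymp1$, and Proposition 2 is the claim. So assume $\eta\le\eta_0<1/4$. Algorithm 2 then returns one parameter.

*The scale.* For a pair of inliers, $\mathbb EZ=\operatorname{Cov}x$ and $\mathbb E\|Z\|_F^2=\mathbb E(\operatorname{tr}Z)^2\lesssim\Lambda^4$. For symmetric $V$, the Poincaré inequality gives
$$\operatorname{Var}\langle V,Z\rangle\le2\lambda^2\,\mathbb E\|V(x-x')\|^2\le4\lambda^4\|V\|_F^2.$$
A pair is corrupted with probability at most $2\eta$. For small $\eta_0$, Lemma 4 with $\tilde O(\epsilon^{-2})$ pairs, together with (3), yields
$$\|\hat Z-\operatorname{Cov}x\|_F\le\lambda^2/8+\epsilon\Lambda^2/2,\qquad\Lambda\le\hat\Lambda\le3\Lambda.\tag{10}$$
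Hence $s^2\asymp C_4(\lambda^2+\epsilon\Lambda^2)$, with absolute implied constants.

Now work in units where $s=1$. For large $C_4$, Proposition 2 gives $\lambda\le1$ and $\Delta_1(\theta',\theta)+\Delta_2(\theta',\theta)\le1$. In particular, $\|\Sigma'\|\le2$. Given $\tau_0$, we can also ensure $D_*\le1$ by taking $C_4$ large and $\eta_0,\epsilon$ small. The constants of Propositions 1 and 3 do not depend on these choices.

*The iteration.* Suppose $\Delta_1(\theta',\theta)+\Delta_2(\theta',\theta)\le D$, where $D_*\le D\le1$. With $\tau=\tau_0$ and $B=1+\hat\Lambda^2$, the bound in Proposition 3 is $O(\tau_0D)$. For a small absolute $\tau_0$, this is at most $D/C_0$, so the proposition applies to the four calls in turn.

By Proposition 1, the new parameter has $\Delta_1+\Delta_2=O(\tau_0D)$, which is at most $D/2$ for small $\tau_0$. Its matrix lies in $\mathcal K$ and so has norm at most $12$. We may therefore replace $D$ by $\max(D/2,D_*)$ and continue. Since $D_*\ge\epsilon$, step 3 ends with $D=D_*$. In the original units,
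$$\|\hat\Sigma-\Sigma\|_F\le s^2D_*\lesssim\eta\lambda^2+\epsilon\Lambda^2.\tag{11}$$

*The bias.* Suppose first that $\|\hat Z\|\le\epsilon\hat\Lambda^2$. Then (3) and (10) give $\lambda^2\lesssim\epsilon\Lambda^2$, so $\bar\eta\asymp1$. The covariance of $U_a$ has norm at most $\lambda^2$ and trace at most $\Lambda^2$. Lemma 4 and Proposition 1 give $\|\hat b-b\|\lesssim\epsilon\Lambda+\sqrt\eta\,\lambda$, as required.

Otherwise (3) and (10) give $\epsilon\Lambda^2\lesssim\lambda^2$, so $\eta\lambda^2+\epsilon\Lambda^2\lesssim\bar\eta\lambda^2$. The choices in step 4 satisfy $\tau\le1$ and $\epsilon B\le1$. In the original units, Propositions 3 and 1 and the bound (11) give
$$\|\hat b-b\|\lesssim\sqrt{(\eta+\epsilon^2)s^2D_*}+\epsilon(s+\Lambda)\lesssim\sqrt{\eta\bar\eta}\,\lambda+\epsilon\Lambda.$$

After Algorithm 2, there are $O(\log(1/\epsilon))$ calls, each using $\tilde O(\epsilon^{-2})$ samples. Each filter makes $J=\tilde O(\epsilon^{-2})$ steps in dimension at most $d^2$. The sample and time bounds follow. ∎

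## 11 Proof of Corollary 1

Apply Theorem 1 with accuracy $\epsilon'=\epsilon/(C\kappa d)$. Since $\Lambda^2\le d\lambda^2$, we have $\sqrt{\eta\bar\eta}\le\eta+\epsilon'd$. Therefore
$$\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F+\|\Sigma^{-1/2}(\hat b-b)\|\lesssim\kappa(\eta+\epsilon'd).$$
The total variation distance between the two Gaussians is at most a constant times the left side. When that side is at most $1/2$, this follows from the Gaussian Kullback–Leibler formula and Pinsker's inequality. Otherwise it is trivial. Applying ReLU cannot increase the distance. ∎

## 12 Proof of Theorem 2

Parts (a) and (d) use a standard observation (Chen et al., 2018). If $\mathrm{TV}(P,P')\le\eta$, then the measure $p\max(P,P')$ has mass at most $p(1+\eta)\le1$. Any probability measure dominating it is a valid contamination of both $P$ and $P'$. No number of samples distinguishes these two instances.

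(a) Let $v$ be a top right singular vector of $W$. Replacing $W$ by $W(I-c'\eta vv^{\mathsf T})$ rescales one latent coordinate. For a small constant $c'$, this changes the law by at most $\eta$ in total variation. It changes $\Sigma$ by at least $c'\eta\lambda^2$ and does not increase $\lambda$. For the bias, take all $b_i\ge\lambda$ and compare $b$ with $b+\eta Wv$. This shifts one latent coordinate by $\eta$ and moves the bias by $\eta\lambda$.

(b) Let all outliers equal $0$. From $n=\lceil10pN\rceil$ samples of $\mathcal N(b,I_d)$, one can simulate the input except with probability $0.1$. Their average $\bar y$ is sufficient for $b$. Let $f_b$ be its density, and draw $b$ uniformly from $[0,n^{-1/2}]^d$.

Over this cube, $\int\sup_bf_b=(1+1/\sqrt{2\pi})^d$. A ball of radius $\epsilon\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\epsilon)^d$. So the success probability of any list of size $2^d$ is at most
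$$2^d(\sqrt{2\pi e}\,\epsilon)^d\,n^{d/2}(1+1/\sqrt{2\pi})^d\le(12\epsilon\sqrt n)^d.$$
This must be at least $1/2$, so $n\ge(24\epsilon)^{-2}$. For small $\epsilon$, it follows that $N\gtrsim1/(p\epsilon^2)$.

(c) Take a uniform mixture of $k=\lfloor1/p\rfloor$ laws with $W=I_d$. Choose their biases so far apart that no estimate is accurate for two of them. Each component is a valid inlier law. A list shorter than $k$ always misses one, so some component is missed with probability at least $1/k\ge p$.

(d) Take $d/2$ independent coordinate pairs with unit variances and means $-\gamma$. In the first instance, each pair has correlation $-1$. In the second, it has correlation $-1+u$, where $u=\gamma^2/\log(d/\eta)$. Both instances have $\lambda^2\le2$, and their covariance matrices differ by $u\sqrt d$ in Frobenius norm.

The two outputs of a pair are never both positive in the first instance. In the second, they are both positive with probability $q\le e^{-\gamma^2/u}=\eta/d$. The one-dimensional marginals agree. Thus the second law of the pair is obtained from the first by removing mass $q$ from each positive axis, and adding mass $q$ both to the origin and to the open quadrant. The two laws of the pair are at distance $2q$. The full laws are therefore at distance at most $dq\le\eta$, and the observation above applies. ∎
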